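\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}
\usepackage{amssymb, amsmath, paralist}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\def\mc{\mathcal}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}

\begin{document}
\title{Network tracking capacity with optimally chosen scalar sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large the two-norm Network Tracking Capacity of Khan and Jadbabaie can be made on a given connected graph. Each of $N$ agents takes one scalar measurement of an $n$-dimensional state, and the measurements may be chosen freely. We assume that $N\geq n$ and that every closed neighborhood has fewer than $n$ agents. We bound the optimal capacity, $C_n$, on both sides by the values $\phi_r$ of one semidefinite program on the graph: $\phi_{4n}/43\leq C_n-1\leq24\,\phi_{n/2}$. The lower bound is achieved by sensors that read single coordinates.

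On vertex-transitive graphs we remove the gap between $4n$ and $n/2$. There, $C_n-1$ is within absolute constant factors of $1/(1+\tau)$, where $\tau$ is the least mean lifetime with which an invariant symmetric random walk passes, on average, within one hop of $n/2$ agents. We also show that $C_n-1=\Omega(n^{-2})$ on every network satisfying our assumptions, and that $C_n-1=O(1/(n\log n))$ on planar networks of bounded degree. Cycles and large square grids attain these two orders, while large three-dimensional grids attain $1/n$.
\end{abstract}

\section{Introduction}\label{intro}
Single time-scale estimators let each agent exchange information with its neighbors once per step of the observed system. For one such estimator, Khan and Jadbabaie~\cite{kj} (see also~\cite{kkjm}) define the \emph{Network Tracking Capacity} (NTC). It is the threshold on the two-norm of the system matrix below which one choice of weights and gains makes the error dynamics a contraction for every system. They show that it exceeds one for connected networks that are collectively observable in one step. They also compute it numerically on circulant graphs in which agent $i$ reads coordinate $i$, and give an explicit lower bound whose excess over one is of order $N^{-3}$ on the $N$-cycle.

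The NTC depends on the sensors as well as on the network. Reference~\cite{kj} compares it with channel capacity, which is a maximum over inputs, and this suggests maximizing the NTC over the sensors. We therefore ask: \emph{if every agent may take one scalar measurement of its choice, how large can the NTC of a given graph be in dimension $n$?} We call this number $C_n$. Throughout this introduction, the graph is connected, has at least $n$ agents, and has fewer than $n$ agents in each closed neighborhood.

We answer the question at two levels. \emph{Firstly}, for every such graph, we determine the function $n\mapsto C_n-1$ up to absolute constant factors in its value and in its argument (Theorem~\ref{main}). The answer is a semidefinite program in which neither the sensors nor the state space appear. \emph{Secondly}, for vertex-transitive graphs, we determine $C_n-1$ itself up to an absolute constant factor, in terms of the time a random walk needs to collect $n/2$ measurements (Theorem~\ref{trans}). On these graphs, arbitrary linear combinations improve $C_n-1$ by at most a constant factor over coordinate sensors. We also obtain bounds that do not depend on the number of agents, including a logarithmic penalty for planar networks of bounded degree (Theorem~\ref{univ}).

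The main difficulty is an upper bound that holds for all sensors. One can always find a direction that $n-1$ chosen agents do not measure, and place an error in that direction on those agents. On the square grid this gives only $C_n-1=O(1/n)$. Instead, we run a random walk, project away from every sensor it meets, and average the projections. The result is a matrix-valued subharmonic function that the innovations cannot see. For the lower bound, we assign coordinates to agents with the interlacing polynomials of Marcus, Spielman and Srivastava~\cite{mss2,mss3}.

Since~\cite{kj}, Das and Moura~\cite{dm} have defined a similar capacity for a consensus+innovations Kalman filter, again for fixed sensors. The observers of~\cite{pm,wm,ms} have no instability limit, but they use other architectures and are tailored to a given system matrix. Our upper bounds concern the two-norm NTC and do not restrict such designs. We know of no earlier characterization of the NTC under optimal sensing, even up to constants.

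Our problem is related to bounds on grounded Laplacians~\cite{ps,gbfmm}, where one grounded set is given. Coordinate sensors correspond to $n$ grounded sets that must share the agents, and general sensors do not split into such sets at all. Minimum-eigenvalue maximization under partition constraints, and its link with the Kadison--Singer problem, is studied in~\cite{bls}. Optimized weights and vertex boundaries also appear in the fastest mixing problem~\cite{bdx,oz}. Lattice dimension governs the growth of consensus variance with network size in~\cite{bjmp}; here it governs the decay of capacity with state dimension.

Section~\ref{prelim} sets notation, and Section~\ref{ps} states the problem and the main theorem. Sections~\ref{upper} and~\ref{design} prove its two halves. Section~\ref{vt} treats vertex-transitive networks and Section~\ref{gen} gives the size-independent bounds. Section~\ref{exam} contains examples and Section~\ref{conc} concludes.

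\section{Preliminaries}\label{prelim}
In this section, we recall the model of~\cite{kj} and introduce the random walks used later.

\emph{Network connectivity}: The graph $\mathbb{G}=(\mc V,\mc E)$ is undirected and connected, with $N$ agents and Laplacian $L$. The closed neighborhood $\mc N_i$ consists of $i$ and its neighbors. A matrix is \emph{local} if its $(i,k)$ entry vanishes for $k\notin\mc N_i$. For $S\subseteq\mc V$, let $\overline S=\bigcup_{i\in S}\mc N_i$ and $\partial S=\overline S\setminus S$. For a vector $z$, we write $[z]$ for the diagonal matrix with diagonal $z$, and $z(S)$ for the sum of its entries over $S$. Standard basis vectors are denoted by $e_j$.

\emph{System model}: The state $x_t\in\mathbb{R}^n$, $n\geq2$, evolves as $x_{t+1}=Ax_t$ plus noise. Agent $j$ measures $y^j_t=h_j^Tx_t$ plus noise. We speak of \emph{coordinate sensors} when every $h_j$ is a standard basis vector. The estimator is
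\[
\widehat x^i_{t+1}=A\Big(\sum_{j\in\mc N_i}w_{ij}\widehat x^j_t+B_i\sum_{j\in\mc N_i}h_j\big(y^j_t-h_j^T\widehat x^i_t\big)\Big),
\]
where $W=(w_{ij})$ is local and stochastic (nonnegative with unit row sums), and $B_i\in\mathbb{R}^{n\times n}$ is arbitrary. The stacked error is propagated by $(I_N\otimes A)M$, where
\[
M=W\otimes I_n-\operatorname{blockdiag}(B_iD_i),\qquad D_i=\sum_{j\in\mc N_i}h_jh_j^T.
\]

\emph{Tracking capacity}: The NTC of the sensors $H=(h_j)$ is~\cite[Theorem~1]{kj}
\[
C(H)=\frac{1}{\min_{W,B}\|M\|_2}.
\]
We take this formula as the definition. Thus $a<C(H)$ exactly when one pair $(W,B)$ gives $\|(I_N\otimes A)M\|_2<1$ for all $A$ with $\|A\|_2\leq a$.

\emph{Killed walks}: A \emph{walk} is a local, symmetric, stochastic matrix $U=(u_{ik})$, and $L_U=I-U$ is its Laplacian. Let $\sigma\in\mathbb{R}^N_{\geq0}$. At each position $i$, including its initial one, the \emph{killed walk} first \emph{hears} all agents of $\mc N_i$. It then stops with probability $\sigma_i/(1+\sigma_i)$, and otherwise moves according to $U$. We write $R_i$ for the set of agents ever heard when the walk starts at $i$. If $\sigma\equiv1/\tau$, the number of moves is geometric with mean $\tau$, and we call $\tau$ the \emph{lifetime}. Lifetime zero means that no move is made.

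\section{Problem formulation: Capacity with optimal sensors}\label{ps}
In this section, we state the main theorem. The quantity of interest is
\[
C_n=\sup_{h_1,\ldots,h_N\in\mathbb{R}^n}C(H).
\]
We compare it with the following graph parameter.

\begin{defn}
Let $r>0$. An \emph{$r$-pinning} consists of a walk $U$ and vectors $z_j\in\mathbb{R}^N_{\geq0}$, $j\in\mc V$, with $z_j$ supported on $\mc N_j$, such that
\begin{equation}\label{pin}
[z_j]\preceq L_U+[\sigma]\quad\text{for all }j,\qquad\text{where }\ \sigma=\frac1r\sum_jz_j .
\end{equation}
Its \emph{value} is
\begin{equation}\label{val}
\min_{\emptyset\neq S\subseteq\mc V}\frac{|\partial S|+\sigma(\overline S)}{|S|}.
\end{equation}
The supremum of the values of all $r$-pinnings is denoted by $\phi_r$.
\end{defn}

One may read $z_j(i)$ as the strength with which sensor $j$ corrects agent $i$. Then $\sigma$ is the average correction received by a coordinate that owns a fraction $1/r$ of the sensors. Condition~\eqref{pin} limits each sensor's correction to what the network can spread.

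By the supply--demand form of Hall's theorem, the value is at least $\phi\geq0$ if and only if there is a nonnegative local matrix with
\begin{equation}\label{hall}
\text{every row sum equal to }1+\phi,\qquad k\text{th column sum at most }1+\sigma_k.
\end{equation}
Hence $\phi_r$ is the value of a semidefinite program with $N$ Linear Matrix Inequalities (LMIs) of order $N$. Taking $S=\mc V$ in~\eqref{val} shows that the value never exceeds the mean of $\sigma$. It equals $s$ when $\sigma\equiv s$.

\begin{theorem}\label{main}
\begin{inparaenum}[(a)]
\item For every $\mathbb{G}$ and $n$, we have $1-1/C_n\leq8\,\phi_{n/2}$.
\item If $|\mc N_i|<n$ for all $i$, then
\[
\frac{\phi_{4n}}{43}\leq C_n-1\leq24\,\phi_{n/2},
\]
and the lower bound is achieved with coordinate sensors.
\end{inparaenum}
\end{theorem}

The constants do not depend on $N$, $n$ or the degrees. The two sides use different arguments of $\phi$, so they need not be comparable at a given $n$. We proceed as follows:
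\begin{enumerate}[(i)]
\item From any estimator with any sensors, we extract an $(n/2)$-pinning (Section~\ref{upper}).
\item From any $4n$-pinning, we build coordinate sensors and an estimator (Section~\ref{design}).
\item On vertex-transitive graphs, we solve the program and close the gap (Section~\ref{vt}).
\end{enumerate}

\subsection{Special cases}
If $|\mc N_i|\geq n$ for all $i$, generic sensors make every $D_i$ invertible, and $C_n=\infty$ (take $W=I$ and $B_i=D_i^{-1}$, as in~\cite{kj}). If $N<n$, some $x\neq0$ is orthogonal to all sensors. Then $M$ fixes $\one\otimes x$, and $C_n=1$. Under the hypothesis of Theorem~\ref{main}(b), there is an absolute ceiling.

\begin{lem}\label{three}
If $|\mc N_i|<n$ for all $i$, then $C_n\leq3$.
\end{lem}
\begin{IEEEproof}
Let $\mu=\|M\|_2$. The $i$th diagonal block of $M$ acts as the scalar $w_{ii}$ on $\ker D_i\neq\{0\}$, so $w_{ii}\leq\mu$. Deleting the diagonal blocks of $M$ leaves a matrix of norm at most $2\mu$. This matrix is nonnegative with row sums at least $1-\mu$, so $1-\mu\leq2\mu$.
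\end{IEEEproof}

The lemma gives $C_n-1\leq3(1-1/C_n)$. The upper bound in Theorem~\ref{main}(b) therefore follows from part~(a).

\section{Upper bound for arbitrary sensors}\label{upper}
In this section, we prove Theorem~\ref{main}(a). We first tune the killing rates of a walk so that, from every start, it hears at most $n/2$ agents on average. We then use this walk to construct a slowly decaying error.

\subsection{Choice of the killing rates}
The first lemma is the standard ground-state identity of discrete potential theory.

\begin{lem}\label{ground}
Let $U$ be a walk and let $\sigma,z,p\in\mathbb{R}^N_{\geq0}$ satisfy $(L_U+[\sigma])p=z$, with $p_i=1$ wherever $z_i>0$. Then $[z]\preceq L_U+[\sigma]$.
\end{lem}
\begin{IEEEproof}
Put $J=L_U+[\sigma]-[z]$, so that $Jp=0$. If $p_i=0$, then $z_i=0$ and $(Up)_i=0$. Thus $J$ is block-diagonal with respect to $\{p=0\}$ and $\{p>0\}$. The first block is a principal submatrix of $L_U+[\sigma]\succeq0$. On the second block, $Jp=0$ gives
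\[
f^TJf=\sum_{i<k}u_{ik}\,p_ip_k\,(f_i/p_i-f_k/p_k)^2\geq0 .
\]
\end{IEEEproof}

\begin{lem}\label{clock}
Let $U$ be a walk with no weight between $\mc V_0\subseteq\mc V$ and its complement. Suppose that $|\mc N_i|<r\leq N$ for all $i\in\mc V_0$. Then there is an $r$-pinning with walk $U$, and with every $z_j$ supported in $\mc V_0$, whose killed walk satisfies $\E|R_i|\leq r$ for all $i\in\mc V_0$.
\end{lem}
\begin{IEEEproof}
Consider the arrays $p_i(j)\in[0,1]$, $i\in\mc V_0$, $j\in\mc V$, with $p_i(j)=1$ for $j\in\mc N_i$ and $\sum_jp_i(j)=r$. They form a nonempty compact convex set. For such an array, put
\[
\bar p_i(j)=\sum_ku_{ik}p_k(j),\qquad 1+\sigma_i=\frac{\sum_{j\notin\mc N_i}\bar p_i(j)}{r-|\mc N_i|}.
\]
The numbers $\bar p_i(j)$ lie in $[0,1]$ and sum to $r$ over $j$, so $\sigma_i\geq0$. Replacing $p_i(j)$ by $\bar p_i(j)/(1+\sigma_i)$ for all $j\notin\mc N_i$ is a continuous map of the set into itself. By Brouwer's theorem, it has a fixed point $p$.

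Extend $p$ and $\sigma$ by zero for $i\notin\mc V_0$, write $p(j)$ for the vector $(p_i(j))_i$, and define $z_j=(L_U+[\sigma])p(j)$. For $i\in\mc V_0$, the entry $z_j(i)=(1+\sigma_i)p_i(j)-\bar p_i(j)$ is zero if $j\notin\mc N_i$ and nonnegative otherwise. All other entries are zero. Summing over $j$ gives $\sum_jz_j=r\sigma$, and Lemma~\ref{ground} gives~\eqref{pin}.

By induction on $t$, the killed walk from $i$ hears $j$ within $t$ moves with probability at most $p_i(j)$. Hence $\E|R_i|\leq\sum_jp_i(j)=r$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}(a)}
We may assume $N\geq n$. Fix sensors and a pair $(W,B)$ with $\|M\|_2=1-\gamma$, $\gamma>0$, and put $r=n/2$. We construct an $r$-pinning of value at least $\gamma/8$.

\emph{The pinning}: Call agent $i$ \emph{rich} if $|\mc N_i|\geq r$, and \emph{heavy} if $\sum_kw_{ki}>5$. Let $\mc V_0$ be the set of agents that are neither. Set $u_{ik}=(w_{ik}+w_{ki})/6$ for distinct $i,k\in\mc V_0$, and $u_{ik}=0$ for all other distinct pairs. These weights sum to at most one in each row, so a suitable diagonal completes them to a walk $U$.

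Take the pinning of Lemma~\ref{clock}. For each rich $i$ and each $j\in\mc N_i$, change $z_j(i)$ from $0$ to $r/|\mc N_i|\leq1$. This changes $\sigma_i$ from $0$ to $1$, so~\eqref{pin} still holds.

\emph{A subharmonic matrix function}: For matrices with $n$ columns, use the inner product $\langle X,X'\rangle=\frac1n\tr X^TX'$ and its norm $\|\cdot\|$. Let $\Pi(R)$ be the orthogonal projection onto $\{h_j:j\in R\}^\perp$, and define
\[
F_i=\E\,\Pi(R_i),\qquad i\in\mc V_0 .
\]
Then $0\preceq F_i\preceq I$, and $D_iF_i=0$ because $\mc N_i\subseteq R_i$. Since $\Pi(R)$ has rank at least $n-|R|$, we have $\langle F_i,I\rangle\geq1/2$. Using also $\|F_i\|^2\leq\langle F_i,I\rangle$, the normalized matrices $G_i=F_i/\|F_i\|$ satisfy
\begin{equation}\label{size}
\|F_i\|\geq\tfrac12,\qquad\langle G_i,I\rangle\geq\langle F_i,I\rangle^{1/2}\geq1/\sqrt2 .
\end{equation}

Forgetting what is heard at the initial position can only enlarge the projection. Conditioning on the first step therefore gives $(1+\sigma_i)F_i\preceq\sigma_iI+\sum_ku_{ik}F_k$. Taking the inner product with $F_i\succeq0$, we obtain
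\begin{equation}\label{sub}
\sum_ku_{ik}\langle F_i,F_i-F_k\rangle\leq\sigma_i\langle F_i,I-F_i\rangle\leq\sigma_i/4 .
\end{equation}

Fix a nonempty $S\subseteq\mc V$, and put $S_0=S\cap\mc V_0$ and $Z=\overline S\setminus S_0$. Sum~\eqref{sub} over $i\in S_0$. The nonzero terms with $k\notin S_0$ have $k\in\partial S$, so their total weight is at most $|\partial S|$. In each of them, $\langle F_i,F_i-F_k\rangle\geq-\|F_k\|^2/4\geq-1/4$. Hence
\[
\sum_{\{i,k\}\subseteq S_0}u_{ik}\|F_i-F_k\|^2\leq\tfrac14\big(|\partial S|+\sigma(S_0)\big).
\]
We have $\|F_i-F_k\|^2\geq\|F_i\|\|F_k\|\|G_i-G_k\|^2\geq\frac14\|G_i-G_k\|^2$, and so
\begin{equation}\label{energy}
\sum_{i,k\in S_0}w_{ik}\big(1-\langle G_i,G_k\rangle\big)=3\sum_{\{i,k\}\subseteq S_0}u_{ik}\|G_i-G_k\|^2\leq3\big(|\partial S|+\sigma(S_0)\big).
\end{equation}

\emph{Testing the norm}: Let $X$ be the $nN\times n$ matrix with blocks $G_i$ on $S_0$ and zero elsewhere. Let $X'$ agree with $X$, except that its blocks on $Z$ are $2\sqrt2\,I$. The gains drop out of $\langle X,MX'\rangle$, because $D_iG_i=0$. The rows of $W$ indexed by $S_0$ are supported in $S_0\cup Z$, and $\langle G_i,2\sqrt2\,I\rangle\geq2$ by~\eqref{size}. With $w(S_0,Z)=\sum_{i\in S_0,k\in Z}w_{ik}$, inequality~\eqref{energy} gives
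\[
\langle X,MX'\rangle\geq|S_0|+w(S_0,Z)-3\big(|\partial S|+\sigma(S_0)\big).
\]
On the other hand,
\[
\langle X,MX'\rangle\leq(1-\gamma)\frac{\|X\|^2+\|X'\|^2}{2}=(1-\gamma)\big(|S_0|+4|Z|\big)\leq|S_0|+4|Z|-\gamma|S| .
\]

Let $b$ be the number of heavy agents in $S$; they lie in $Z$. Their columns of $W$ have total weight at least $5b$, all of it in rows indexed by $\overline S$. The rows indexed by $Z$ supply at most $|Z|$ of this weight, so $w(S_0,Z)\geq5b-|Z|$. Each of the other $|Z|-b$ agents of $Z$ is in $\partial S$ or is a rich agent of $S$. Thus $|Z|-b\leq|\partial S|+\sigma(S\setminus S_0)$. Combining these bounds,
\[
\gamma|S|\leq5(|Z|-b)+3\big(|\partial S|+\sigma(S_0)\big)\leq8\big(|\partial S|+\sigma(S)\big).
\]
As $S$ was arbitrary, the pinning has value at least $\gamma/8$. \hfill$\blacksquare$

\section{Estimator design with coordinate sensors}\label{design}
In this section, we turn a pinning into sensors, weights and gains. A choice of coordinate sensors is a coloring $\chi:\mc V\to\{1,\ldots,n\}$, with $h_j=e_{\chi(j)}$.

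\subsection{Reduction to rank one}
Given an $r$-pinning, put $v_j=z_j/\sqrt{\one^Tz_j}$, with $v_j=0$ if $z_j=0$. Define a weighted Laplacian $L'$ on $\mathbb{G}$, and two further matrices, by
\[
f^TL'f=\frac1r\sum_{i,j}z_j(i)(f_i-f_j)^2,\qquad\Lambda=L_U+L',\qquad Y=\Lambda+\frac1r\sum_jv_jv_j^T .
\]
We have $f^T([z_j]-v_jv_j^T)f=\min_{\beta\in\mathbb{R}}\sum_iz_j(i)(f_i-\beta)^2$. This is nonnegative, and the choice $\beta=f_j$ bounds it from above. Together with~\eqref{pin}, it follows that
\begin{equation}\label{chain}
v_jv_j^T\preceq[z_j]\preceq L_U+[\sigma]\preceq Y .
\end{equation}
Call a coloring \emph{good} if, for each of the $n$ colors $c$,
\begin{equation}\label{good}
f^TYf\leq2f^T\Lambda f\quad\text{whenever }v_j^Tf=0\text{ for all }j\text{ with }\chi(j)=c .
\end{equation}

\subsection{Assigning the coordinates}
A real polynomial is \emph{real stable} if it does not vanish when all its variables lie in the open upper half-plane. A real point $t$ is \emph{above the roots} of $q$ if $q>0$ on $t+\mathbb{R}^N_{\geq0}$. Write $\Phi^i_q=\partial_iq/q$. We use three facts from~\cite{mss2,mss3}. In them, $\xi_1,\ldots,\xi_N$ are independent, finitely supported random vectors, $\Sigma_j=\E\,\xi_j\xi_j^T$, the matrix $J$ is symmetric, and $\omega>0$.
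\begin{enumerate}[(F1)]
\item The polynomial $q(t)=\det(J+\sum_jt_j\Sigma_j)$ is real stable or zero. This property is preserved by $1+\omega\partial_j$ and by fixing variables at real values. Moreover, $\E\det(J+\omega\sum_j\xi_j\xi_j^T)=\prod_j(1+\omega\partial_j)\,q\,|_{t=0}$~\cite[Section~3.2 and proof of Theorem~4.1]{mss2}.
\item Above the roots of a real stable $q$, each $\Phi^i_q$ is nonnegative, and is nonincreasing and convex in each variable~\cite[Definition~5.4 and Lemma~5.7]{mss2}.
\item For $J\succeq0$, the expected characteristic polynomial of $J+\omega\sum_j\xi_j\xi_j^T$ has only real roots. For some outcome, the least eigenvalue is at least the least of these roots~\cite[Theorem~4.5]{mss2},~\cite[Theorem~2.7]{mss3}. (Write $J$ as a sum of deterministic rank-one terms.)
\end{enumerate}
The next proof adapts the multivariate barrier argument of~\cite{mss2} to the lower end of the spectrum, as in the lower barrier of~\cite{bss}.

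\begin{lem}\label{round}
Every $4n$-pinning has a good coloring.
\end{lem}
\begin{IEEEproof}
Both $\Lambda$ and the $v_j^T$ vanish on $\ker Y$. After factoring out this kernel and changing coordinates, we may assume $Y=I$. Then $\|v_j\|_2\leq1$ by~\eqref{chain}. Choose the colors independently and uniformly, and let $\xi_j=\frac12v_j\otimes e_{\chi(j)}$. With $\Lambda_0=\Lambda\otimes I_n$, we have $\Lambda_0+\sum_j\Sigma_j=I$ and $\tr\Sigma_j\leq1/4$.

Fix $x_0\in(0,1/2)$. Put $y=1/(4(1-x_0))<1/2$, and define $\omega>0$ by $1/\omega+y/(1-y)=1$.

\emph{Claim.} Let $t$ be above the roots of a real stable $q$, with $\Phi^j_q(t)\leq y$. Then $t-e_j$ is above the roots of $\tilde q=(1+\omega\partial_j)q$, and $\Phi^i_{\tilde q}(t-e_j)\leq\Phi^i_q(t)$ for all $i$.

To see this, let $t'\geq t$. The roots $d_l$ of $s\mapsto q(t'-se_j)$ are real and positive, and $\sum_l1/d_l=\Phi^j_q(t')\leq y$ by (F2). Thus every $d_l\geq1/y>1$, so $t-e_j$ is above the roots of $q$. It is then also above the roots of $\tilde q=q\,(1+\omega\Phi^j_q)$. Taking $t'=t$ gives $\Phi^j_q(t-e_j)=\sum_l1/(d_l-1)\leq y/(1-y)$. Now
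\[
\Phi^i_{\tilde q}=\Phi^i_q+\frac{\partial_j\Phi^i_q}{1/\omega+\Phi^j_q}.
\]
At $t-e_j$, the numerator is nonpositive and the denominator lies in $(0,1]$. By convexity,
\[
\Phi^i_{\tilde q}(t-e_j)\leq\Phi^i_q(t-e_j)+\partial_j\Phi^i_q(t-e_j)\leq\Phi^i_q(t),
\]
which proves the claim.

For $x\leq x_0$, let $q(t)=\det(\Lambda_0-xI+\sum_jt_j\Sigma_j)$. The point $\one$ is above its roots, and $\Phi^j_q(\one)=\tr\Sigma_j/(1-x)\leq y$ for all $j$. Applying the claim for $j=1,\ldots,N$, and then (F1), gives
\[
\E\det\Big(\Lambda_0-xI+\omega\sum_j\xi_j\xi_j^T\Big)>0\qquad\text{for all }x\leq x_0 .
\]
By (F3), some coloring has $\Lambda_0+\omega\sum_j\xi_j\xi_j^T\succeq x_0I$. For $f$ and $c$ as in~\eqref{good}, the vector $f\otimes e_c$ is orthogonal to every $\xi_j$, so $f^T\Lambda f\geq x_0f^TYf$. There are finitely many colorings, so one of them works for $x_0$ arbitrarily close to $1/2$.
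\end{IEEEproof}

\subsection{Weights and gains}
The large number $\omega$ in the above proof does not enter the estimator. We now show that a fixed innovation gain is enough.

\begin{lem}\label{build}
Consider an $r$-pinning of value $\phi$, with $\sigma_i\leq1/3$ and $\one^Tz_i\leq r/3$ for all $i$. The coordinate sensors of any good coloring satisfy $C(H)\geq1+3\phi/128$.
\end{lem}
\begin{IEEEproof}
The weighted degree of $i$ in $L'$ is at most $\sigma_i+\one^Tz_i/r\leq2/3$. Hence $\Lambda_1=L_U+2L'$ has weighted degrees at most $7/3$, and norm at most $14/3$.

Fix a color $c$. Let $P_c$ be the diagonal projection onto the agents $i$ such that $\mc N_i$ contains an agent of color $c$. For any $f\in\mathbb{R}^N$, the vector $g=f-P_cf$ is orthogonal to all $v_j$ of color $c$. By~\eqref{chain} and~\eqref{good}, $g^T[\sigma]g\leq g^T\Lambda_1g$. On edges $\{i,k\}$ where $P_c$ selects $k$ but not $i$, use $f_i^2\leq2(f_i-f_k)^2+2f_k^2$. This gives $g^T\Lambda_1g\leq2f^T\Lambda_1f+\frac{14}{3}f^TP_cf$. Since $f^T[\sigma]f\leq g^T[\sigma]g+\frac13f^TP_cf$, we obtain
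\begin{equation}\label{soft}
[\sigma]\preceq15\,\Gamma_c,\qquad\text{where }\ \Gamma_c=\frac{2\Lambda_1+5P_c}{15}\ \text{ satisfies }\ 0\preceq\Gamma_c\preceq I .
\end{equation}

Divide the matrix in~\eqref{hall} by $1+\phi$ to get a local stochastic matrix $T$. Jensen's inequality and the bound on its column sums give
\begin{equation}\label{flow}
\|Tf\|_2^2\leq\frac{\|f\|_2^2}{1+\phi}+f^T[\sigma]f .
\end{equation}
With $D_i^+$ the pseudoinverse, choose
\[
W=\frac1{16}T+\frac{15}{16}\Big(I-\frac2{15}\Lambda_1\Big),\qquad B_i=\frac5{16}D_i^+ .
\]
The matrix $W$ is local and stochastic. Grouped by coordinate, $M$ is the direct sum of the matrices $M_c=\frac1{16}T+\frac{15}{16}(I-\Gamma_c)$. By convexity, $(I-\Gamma_c)^2\preceq I-\Gamma_c$, \eqref{soft} and~\eqref{flow},
\[
\|M_cf\|_2^2\leq\frac1{16}\|Tf\|_2^2+\frac{15}{16}f^T(I-\Gamma_c)f\leq\Big(1-\frac{\phi}{16(1+\phi)}\Big)\|f\|_2^2 .
\]
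Finally, $\phi\leq\max_i\sigma_i\leq1/3$, so $C(H)\geq(1-3\phi/64)^{-1/2}\geq1+3\phi/128$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
Only the lower bound remains. Take any $r$-pinning with $r=4n$. The diagonal of~\eqref{pin} gives $z_j(i)\leq1+\sigma_i$. Since $|\mc N_i|\leq r/4$, we get $\sigma_i\leq(1+\sigma_i)/4$, that is, $\sigma_i\leq1/3$. Hence $z_j(i)\leq4/3$ and $\one^Tz_j\leq r/3$. Lemmas~\ref{round} and~\ref{build} now apply, and $3/128>1/43$.
\end{IEEEproof}

\section{Vertex-transitive networks}\label{vt}
In this section, a group of automorphisms acts transitively on $\mathbb{G}$, and \emph{invariant} refers to this group. For $r<N$, let $\tau_r$ be the infimum of the lifetimes with which some invariant walk has $\E|R_i|\geq r$. It is finite because $\mathbb{G}$ is connected, and it is nondecreasing in $r$.

For an invariant walk with a given lifetime, write $p_i(j)=\Pr(j\in R_i)$ and $\rho=\E|R_i|$. By transitivity, all row sums and all column sums of $(p_i(j))$ equal $\rho$.

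\subsection{Solution of the semidefinite program}
\begin{lem}\label{exact}
For $r<N$, we have $\phi_r=1/\tau_r$. Moreover, for every $0<s<1/\tau_r$, there is an $r$-pinning with $\sigma\equiv s$ and $\one^Tz_j=rs$ for all $j$.
\end{lem}
\begin{IEEEproof}
For an invariant walk with lifetime $1/s$, put $\zeta_j=(L_U+sI)p(j)$. Conditioning on the first step shows that $\zeta_j$ is nonnegative and supported on $\mc N_j$, where $p(j)=1$. Also, $\one^T\zeta_j=s\rho$ and $\sum_j\zeta_j=s\rho\one$.

If $s<1/\tau_r$, choose the walk so that $\rho\geq r$. By Lemma~\ref{ground}, $z_j=(r/\rho)\zeta_j$ is the required pinning.

Conversely, average an $r$-pinning of positive value over the group. The constraints are convex, so the result is an invariant pinning. It has $\sigma\equiv s$ and $\one^Tz_j=rs$, where $s$ is the mean of the original $\sigma$, and so is at least the original value. Testing~\eqref{pin} with $p(j)$ gives $rs\leq p(j)^T\zeta_j=s\rho$. Hence $\tau_r\leq1/s$.
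\end{IEEEproof}

In particular, $\tau_r$ does not depend on the choice of transitive group.

\subsection{Growth of the lifetime}
A given walk may be trapped in a cluster of about $r$ agents. We show that some orbit of edges then leads out of the cluster, so that a reweighted walk escapes. The argument is in the spirit of Fournier's theorem~\cite{fournier} that near-equality in Young's convolution inequality forces a subgroup.

\begin{lem}\label{double}
There are absolute constants $\varepsilon,K>0$ such that $1+\tau_{(1+\varepsilon)r}\leq K(1+\tau_r)$ whenever $(1+\varepsilon)r\leq3N/4$.
\end{lem}
\begin{IEEEproof}
Take an invariant walk $U$ with lifetime $\tau$ and $\rho\geq r$. It suffices to show that $1+\tau_{(1+\varepsilon)r}\leq K(1+\tau)$, and we may assume $\rho<3N/4$. We use Kac's moment bound, $\E|R_i|^l\leq l!\,\rho^l$. It follows by ordering an $l$-tuple of agents by the times at which they are first heard, and applying the strong Markov property.

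With a prime denoting an independent walk, put
\[
d(x,y)=\frac{\E|R_x\setminus R'_y|}{\rho}=1-\frac1\rho\sum_jp_x(j)p_y(j).
\]
This function is symmetric and invariant, and satisfies the triangle inequality. Let $\delta$ be the maximum of $d(x,y)$ over $y\in\mc N_x$, including $y=x$. We first show that $\delta\geq10^{-4}$.

Suppose $\delta\leq1/8$, and fix an agent $o$. The mean of $d(o,\cdot)$ is $1-\rho/N>1/4$. This function is at most $\delta$ at $o$, and changes by at most $\delta$ along each edge. By connectivity, some $o'$ has $1/8\leq d(o,o')\leq1/4$. The sum $\mu=\sum_jp_o(j)d(o,j)$ does not depend on $o$, so
\[
2\mu\geq\sum_jp_o(j)p_{o'}(j)\big(d(o,j)+d(j,o')\big)\geq\frac{3\rho}{4}\cdot\frac18 .
\]
If the walk from $o$ first hears $j$ at the position $x_j$, then $d(o,j)\leq\delta+d(x_j,o)$. From that moment on it is a fresh walk from $x_j$, and everything it hears belongs to $R_o$. Therefore
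\[
\mu\leq\delta\rho+\frac1\rho\E\big[|R_o|\,|R_o\setminus R'_o|\big]\leq\delta\rho+\frac1\rho\big(\E|R_o|^3\;\E|R_o\setminus R'_o|\big)^{1/2}\leq(\delta+\sqrt{6\delta})\rho .
\]
Thus $\delta+\sqrt{6\delta}\geq3/64$, which implies $\delta\geq10^{-4}$.

Let $\{x,y\}$ attain $\delta$. Let $U_1$ be the simple random walk on the regular graph formed by the orbit of this pair, with $U_1=I$ if $x=y$. Run the invariant walk $(\tau U+U_1)/(1+\tau)$ from a uniformly random agent, at first without killing. Before its second $U_1$-step, it performs a $U$-walk of lifetime $\tau$, one step $(x',y')$ with $d(x',y')=\delta$, and another $U$-walk of lifetime $\tau$.

Given $(x',y')$, the first piece read backward and the last piece are independent killed walks from $x'$ and $y'$, by the symmetry of $U$. The number of agents heard therefore has mean $(1+\delta)\rho$ and second moment at most $6\rho^2$. The mean number of moves is $2\tau+1$.

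Now give the new walk the lifetime $K(1+\tau)-1$. It stops before completing these moves with probability at most $2/K$. By Cauchy--Schwarz, it hears at least $(1+\delta-\sqrt{12/K})\rho$ agents on average. The lemma follows with $\varepsilon=10^{-4}/2$ and $K=12/\varepsilon^2$.
\end{IEEEproof}

\subsection{The capacity}
We can now state the main result of this section. With the special cases in Section~\ref{ps}, it covers every connected vertex-transitive graph in every dimension.

\begin{theorem}\label{trans}
There is an absolute constant $\kappa>0$ with the following property. If $\mathbb{G}$ is connected and vertex-transitive, and $|\mc N_i|<n\leq N$, then
\[
\frac{\kappa}{1+\tau_{n/2}}\leq C_n-1\leq\frac{26}{1+\tau_{n/2}} .
\]
The lower bound is achieved with coordinate sensors.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{three} gives $C_n-1\leq2$. Theorem~\ref{main} and Lemma~\ref{exact} give $(C_n-1)\tau_{n/2}\leq24$. Adding these proves the upper bound.

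For the lower bound, put $r=\min(4n,3N/4)$. A bounded number of applications of Lemma~\ref{double} shows that $1+\tau_r$ is at most an absolute constant times $1+\tau_{n/2}$. Take the pinning of Lemma~\ref{exact} with $s=1/(3+\tau_r)$. It has value $s$ and satisfies the hypotheses of Lemma~\ref{build}, so we need only a good coloring. If $r=4n$, Lemma~\ref{round} supplies one.

If $r=3N/4$, we show that any coloring that uses all $n$ colors is good. Work in the inner product $f^TYg$, noting that $Y\succeq sI$. The operator $\Theta=I-Y^{-1}\Lambda$ is self-adjoint and positive semidefinite. It fixes $\one$, and its trace is $\frac1r\sum_jv_j^TY^{-1}v_j\leq4/3$ by~\eqref{chain}. Hence its norm on the orthogonal complement of $\one$ is at most $1/3$.

The vector $Y^{-1}v_j$ has length at most one, and its squared component along $\one$ is
\[
\frac{(v_j^T\one)^2}{\one^TY\one}=\frac{rs}{Ns}=\frac34 .
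\]
A unit vector $f$ with $v_j^Tf=0$ is orthogonal to $Y^{-1}v_j$, so its squared component along $\one$ is at most $1/4$. Therefore $f^TY\Theta f\leq\frac14+\frac34\cdot\frac13=\frac12$, which is~\eqref{good}.
\end{IEEEproof}

\section{Bounds independent of the network size}\label{gen}
In this section, we drop the symmetry assumption. We use a theorem of Gurel-Gurevich and Nachmias~\cite[Theorem~1.4]{ggn}. On a finite planar graph with degrees at most $\Delta$, start a simple random walk at a uniformly random vertex. The probability that it does not return within $t\geq2$ steps is at most $K'_\Delta/\log t$, where $K'_\Delta$ depends only on $\Delta$.

\begin{theorem}\label{univ}
Let $\mathbb{G}$ be connected with maximum degree $\Delta$, and let $\Delta+1<n\leq N$. Then, for an absolute constant $\kappa'>0$,
\[
\frac{\kappa'}{n^2}\leq C_n-1\leq\frac{96(\Delta+1)}{n}.
\]
If $\mathbb{G}$ is also planar, then $C_n-1\leq K_\Delta/(n\log n)$, where $K_\Delta$ depends only on $\Delta$.
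\end{theorem}
\begin{IEEEproof}
\emph{Lower bound}: Put $r=\min(4n,N/2)$, so that $2r$ is an integer and $n\leq2r$. We use the Metropolis weights $u_{ik}=1/\max(|\mc N_i|,|\mc N_k|)$ on the edges, and the usual degree count along shortest paths (cf.~\cite{nosy}).

Fix $j$, let $\mc T$ consist of $2r$ agents nearest to $j$, and take a shortest path from $j$ to $k\in\mc T$. Apart from the last two, the vertices of this path have their neighborhoods inside $\mc T$. No agent lies in more than three of these neighborhoods. The neighborhood sizes along the path thus sum to at most $6r+2n\leq10r$, and the reciprocal edge weights sum to at most $20r$. By Cauchy--Schwarz,
\begin{equation}\label{res}
(f_j-f_k)^2\leq20r\,f^TL_Uf,\qquad k\in\mc T .
\end{equation}
Averaging $f_j^2\leq2f_k^2+2(f_j-f_k)^2$ over $\mc T$ gives $f_j^2\leq\|f\|_2^2/r+40r\,f^TL_Uf$. With $s=1/(40r^2)$, this says that $z_j=rs\,e_j$ is an $r$-pinning. It has value $s$, with $\Lambda=L_U$ and $Y=L_U+sI$.

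If $r=4n$, a good coloring exists by Lemma~\ref{round}. If $r=N/2$, then $\mc T=\mc V$, and~\eqref{res} gives $s\|f\|_2^2\leq f^TL_Uf$ whenever some $f_j=0$. In this case every coloring that uses all colors is good. Lemma~\ref{build} and $s\geq1/(640n^2)$ give the lower bound.

\emph{Upper bounds}: Put $r=n/2$ and $\theta=(\Delta+1)/r$. If $\theta>1/2$, both bounds follow from Lemma~\ref{three}. Otherwise, take any $r$-pinning. The diagonal of~\eqref{pin} gives $\sigma_i\leq\theta(1+\sigma_i)$, so $\sigma_i\leq s$ with $s=2\theta\leq1$. Hence $\phi_r\leq2\theta$, and Theorem~\ref{main} gives the first upper bound.

Now let $\mathbb{G}$ be planar, and let $\deg$ be its degree vector. Since $L_U\preceq L$, we have $[z_j]\preceq L+s[\deg]$. Consider simple random walk that stops with probability $s/(1+s)$ before each move. Fix $i$, let $f_k$ be the probability that this walk reaches $i$ from $k$, and let $\eta_i$ be the probability that it never returns when started at $i$. Then $f_i=1$ and $(L+s[\deg])f=(1+s)\deg_i\,\eta_i\,e_i$. Testing the inequality with $f$ gives $z_j(i)\leq2\Delta\eta_i$, and so $\sigma_i\leq2\Delta\theta\eta_i$.

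For $t=\lceil\sqrt n\,\rceil$, the mean of $\eta_i$ is at most $st+K'_\Delta/\log t=O_\Delta(1/\log n)$. The value of the pinning is at most the mean of $\sigma$. Thus $\phi_r=O_\Delta(1/(n\log n))$, and Theorem~\ref{main} completes the proof.
\end{IEEEproof}

\section{Illustration}\label{exam}
In this section, we evaluate $C_n$ on some standard networks. We then show why the design needs non-symmetric weights and the hypothesis on neighborhoods.

\subsection{Circulant graphs}
Place the agents on a circle and join each one to the $m$ nearest agents on either side. For $2m+1<n\leq N$, we have, with absolute constants,
\[
C_n-1=\Theta(m^2/n^2).
\]
Indeed, a rotation-invariant walk lifts to a martingale on $\mathbb{Z}$ with steps of size at most $m$. By Doob's inequality, it hears at most $2m+1+4m\sqrt\tau$ agents on average. Conversely, take steps $\pm m$, and let the lifetime be a large absolute constant times $(n/m)^2$. With probability at least $1/2$, the lifted walk ends at distance at least $n$ from its start, and it has then heard at least $n$ agents. Thus $1+\tau_{n/2}=\Theta(n^2/m^2)$, and Theorem~\ref{trans} applies.

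For $N=n$, every coloring that uses all colors is the assignment $h_i=e_i$ up to relabeling. The sensors of the numerical example in~\cite{kj} therefore attain this optimal order.

\subsection{Grids}
Consider the grid $\{1,\ldots,\ell\}^d$ with fixed $d\geq2$, $n>2d+1$ and $N=\ell^d\geq2^{d+3}n$. Then
\[
C_n-1=\begin{cases}\Theta\big(1/(n\log n)\big),&d=2,\\ \Theta(1/n),&d\geq3.\end{cases}
\]
The upper bounds come from Theorem~\ref{univ}. For the lower bounds, take $L_U=L/(2d)$ and $z_j=4ns\,e_j$ with $0<s\leq1/2$. This is a $4n$-pinning of value $s$ if $4ns\,((L_U+sI)^{-1})_{jj}\leq1$ for all $j$.

The normalized cosine eigenvectors of $L$, indexed by $k\in\{0,\ldots,\ell-1\}^d$, have squared entries at most $2^d/N$ and eigenvalues at least $4\|k\|_2^2/\ell^2$. Hence
\[
s\big((L_U+sI)^{-1}\big)_{jj}\leq\frac{2^d}{N}+\frac{2^d}{N}\sum_{k\neq0}\frac{s}{s+2\|k\|_2^2/(d\ell^2)} .
\]
The first term is at most $1/(8n)$. Grouping the indices by $\|k\|_\infty$ shows that the second is $O(s\log(1/s))$ for $d=2$ and $O(s)$ for $d\geq3$. We may therefore take $s$ of order $1/(n\log n)$ and $1/n$, respectively, and apply Theorem~\ref{main}.

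\subsection{Doubly stochastic weights can lose a factor of $n$}
Let $n\geq8$, and attach a path of $n$ agents to a corner of a three-dimensional grid with at least $64n$ agents. Keep the above pinning on the grid, with $z_j=0$ and $u_{jj}=1$ on the path. Every nonempty proper subset $S$ has $|\partial S|\geq1$ and contains at most $n$ agents of the path. The value is therefore at least $\min(1/n,s/2)$, and $C_n-1=\Theta(1/n)$.

Now take any sensors, and a unit vector $x$ orthogonal to those of the last $n-1$ agents of the path. Let $f$ be a tent function supported on the last $n-2$ agents. If $W$ is doubly stochastic, then
\[
(f\otimes x)^TM(f\otimes x)=\|f\|_2^2-\frac12\sum_{i,k}w_{ik}(f_i-f_k)^2\geq\big(1-O(n^{-2})\big)\|f\|_2^2 .
\]
Such weights, which include the symmetric weights of the scalar-gain estimator of~\cite{kj}, reach only $1+O(n^{-2})$. The matrix $T$ in Lemma~\ref{build} is what recovers the order $1/n$.

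\subsection{Large neighborhoods}
Coordinate sensors can be far from optimal when neighborhoods exceed $n$. Let $n\geq3$ and $b\geq n$. Take $n^2$ hubs, and for every set of $n$ hubs add $b$ agents adjacent to exactly those hubs. All neighborhoods have at least $n$ agents, so $C_n=\infty$.

With coordinate sensors, some $n$ hubs share a color, and each of their $b$ attached agents hears at most one other color. Hence some color $c$ is missed by a set $S$ of at least $b/2$ of these agents. The vector $M(\one_{\overline S}\otimes e_c)$ has the block $e_c$ at every agent of $S$, and $|\partial S|=n$. Thus $C(H)^2\leq1+2n/b$, which tends to one as $b$ grows.

\section{Conclusions}\label{conc}
In this paper, we maximized the two-norm Network Tracking Capacity over scalar sensors, on connected networks with at least $n$ agents and fewer than $n$ agents in each closed neighborhood. One semidefinite program gives $C_n-1$ up to constant factors in its value and in the dimension. On vertex-transitive networks the loss in dimension disappears, and the capacity is governed by the time a random walk needs to hear $n/2$ agents. In all cases, an excess capacity of order $n^{-2}$ is available however large the network is. With bounded degrees, no choice of sensors exceeds the order $1/n$, or $1/(n\log n)$ on a planar graph.

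Two questions remain. The first is how far the factor of eight between $4n$ and $n/2$ can be reduced on general graphs. The second is efficient design, since Lemma~\ref{round} is an existence statement. The recent polynomial-time Kadison--Singer algorithm of~\cite{ej} is a natural tool for this, which we have not pursued.

\end{document}
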